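# Sharp Domain Sparsification for Fractionally Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain sparsification uses estimates of the marginals to reduce sampling a $k$-subset of $[n]$ to sampling inside a small random pool. Anari, Dereziński, Vuong and Yang showed that pools of size $n^{1-\alpha}\mathrm{poly}(k)$ suffice for $\alpha$-fractionally log-concave distributions. However, the correct joint dependence on $n$ and $k$ was left undetermined. In this paper, we determine it for every fixed $\alpha\in(0,1]$, up to logarithmic factors. With $m=\lfloor1/\alpha\rfloor$, the answer is

$$t_*=n^{1-\alpha}k^{\alpha}\,\min\{1,k^2/n\}^{1/m-\alpha}.$$

We give an intermediate sampling chain with expected pool size $\widetilde O(t_*)$ that is $\varepsilon$-close to its target after $O(\log(2k/\varepsilon))$ rounds from any start. Conversely, uniform pools of size $t$ can require $\Omega((t_*/t)^m)$ rounds. When $1/\alpha$ is an integer, our pool size is also optimal among all adaptive schemes that use single-element marginals and polylogarithmically many pools. Otherwise, the threshold changes form at $k=\sqrt n$.

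## 1 Introduction

Sampling a small subset of a large ground set is a basic task in machine learning. It arises in recommendation, data summarization and experimental design, where determinantal point processes (DPPs) and their nonsymmetric variants are standard models [14, 15]. These applications often need many samples from one distribution. It is then worth paying for preprocessing, provided that each later sample examines only a small part of the ground set.

Intermediate sampling, first developed for DPPs [11, 12], does this by drawing a random pool and sampling inside it. Anari and Dereziński [4] turned it into a Markov chain that works for every distribution with a log-concave generating polynomial, using pools of size about $k^2$. For strongly Rayleigh distributions, Anari, Liu and Vuong [7] reached the optimal size $\widetilde O(k)$. Their proof uses negative correlation to keep the marginals balanced as the pool shrinks.

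Many models have positive correlations. Examples are nonsymmetric DPPs, partition-constrained DPPs and the vertex sets of random matchings. These are $\alpha$-fractionally log-concave for a constant $\alpha<1$ [2]. Anari, Dereziński, Vuong and Yang [5] proved that pools of size $n^{1-\alpha}\mathrm{poly}(k)$ suffice for this class, and more generally under entropic independence. Anari [3] recently improved the value of $\alpha$ for several models, using the same sparsification theorem. However, the analysis in [5] makes the chain mix in a single step, which is expensive in $k$. Even for $\alpha=1$ it needs pools of size $k^2$.

In this paper, we find the threshold as a function of both $n$ and $k$. Our contributions are the following.

- We give a chain that mixes in logarithmically many rounds with pools of size $\widetilde O(t_*)$ (Theorem 1). Since $t_*\le n(k/n)^\alpha$, the pool is sublinear for all $k$ up to $n/\mathrm{polylog}(n)$.
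- Our bound adapts to the marginals. If they are at most $q_1,\dots,q_n$, then pools of size $\widetilde O(k+\sum_iq_i^\alpha)$ suffice. The sampled sets may also have varying size.
- We prove a matching lower bound for intermediate sampling for every $\alpha$ (Theorem 2), and for arbitrary adaptive schemes when $1/\alpha$ is an integer (Theorem 3).

## 2 Preliminaries

### 2.1 Mathematical Background

Fix $\alpha\in(0,1]$ and put
$$m=\lfloor1/\alpha\rfloor,\qquad \gamma=m+1-1/\alpha\in(0,1].$$
Then $\alpha m>1/2$ and $\alpha(m+1)=1+\alpha\gamma$. The letter $C$ denotes constants that depend only on $\alpha$. The notation $\widetilde O$ hides a factor $\log^C(8n/\varepsilon)$.

For $u\in\mathbb R^n$, write $u(S)=\sum_{i\in S}u_i$ and $u^S=\prod_{i\in S}u_i$. The generating polynomial of a distribution $\rho$ on subsets of $[n]$ is $g_\rho(z)=\sum_S\rho(S)z^S$. We call $\rho$ *$\alpha$-fractionally log-concave* ($\alpha$-FLC) if $\log g_\rho(y_1^\alpha,\dots,y_n^\alpha)$ is concave on $(0,\infty)^n$.

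For $w\ge0$ with $g_\rho(w)>0$, the *tilt* $w\star\rho$ is the distribution proportional to $\rho(S)w^S$. Tilts preserve the $\alpha$-FLC property, by rescaling the variables and taking limits.

We write $D(\nu\|\rho)$ for relative entropy, and set
$$\psi(y)=e^y-1-y,\qquad d(a,b)=a\log(a/b)-a+b .$$
Taylor's formula gives $d(a,b)=(a-b)^2\int_0^1\frac{1-s}{b+s(a-b)}\,ds$, and the integral decreases in $a$. Hence, for $a\in[0,1]$ and $b\in(0,1)$,
$$d(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}},\qquad d(a,b)\ge\Big(\frac{a-b}{1-b}\Big)^2\Big(\log\frac1b-1\Big).\tag{1}$$

The following facts are standard [2, 6].

**Lemma 1.** *Let $\rho$ be $\alpha$-FLC with marginals $P_i$.*

*(a) For $w>0$, $\ \log g_\rho(w)\le\alpha\sum_iP_i(w_i^{1/\alpha}-1)$.*

*(b) If $\nu\ll\rho$ has marginals $Q_i$, then $\sum_id(Q_i,P_i)\le D(\nu\|\rho)/\alpha$.*

*(c) For $U\subseteq[n]$ and $N=|S\cap U|$, $\ \mathrm{Var}_\rho N\le\mathbb E_\rho N/\alpha$.*

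*Proof.* Part (a) is the tangent plane inequality at $y=\mathbf 1$. For (b), use the variational inequality
$$\mathbb E_\nu u(S)\le D(\nu\|\rho)+\log g_\rho(e^u)\tag{2}$$
together with (a), taking $u_i=\alpha\log(Q_i/P_i)$ and passing to a limit where $Q_i=0$. Part (c) says that the second derivative of $\log\mathbb E_\rho s^{\alpha N}$ at $s=1$ is nonpositive. ∎

### 2.2 Problem Set-up

The target $\mu$ is an $\alpha$-FLC distribution on subsets of $[n]$ of size at most $k$, where $1\le k\le n$. As in [5, 7], the sampler is given:

- an initial set $S_0$ with $\mu(S_0)>0$;
- overestimates $q_i\ge\mu(i\in S)$ of the marginals, obtained in preprocessing;
- a base sampler for tilts $w\star\mu$, whose cost depends on the size of the *pool* $\{i:w_i>0\}$.

The goal is to output a set within total variation distance $\varepsilon\in(0,1)$ of $\mu$, using few calls with small pools. We assume $q_i\ge n^{-1/\alpha}$. Enforcing this increases $\sum_iq_i$ and $\sum_iq_i^\alpha$ by at most $1$.

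## 3 Main Results

### 3.1 Introduction to Intermediate Sampling

The scheme of [5] first splits elements into copies, so that all marginals are $O(k/n)$. In each round it draws a uniform superset $T$ of the current set, of a fixed size, and resamples from $\mu$ conditioned on $S\subseteq T$.

With a small pool, part of the current set survives each round, so one must follow the chain while it is far from equilibrium. The old set can then raise the marginals of other elements of the pool. Negative correlation rules this out in [7], but it is not available for FLC distributions.

We therefore do not try to control the marginals of the restricted distribution. We construct an auxiliary tilt of it whose marginals stay small *whatever the law of the current set*, and whose average is exactly $\mu$. We then bound the entropy cost of removing the tilt.

### 3.2 A Scheme with Fractional Inclusion Probabilities

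Fix $\beta\in[m,1/\alpha]$. For a sufficiently large constant $c=c(\alpha)$, put
$$X=2\log\frac{8n}\varepsilon>4,\qquad \eta=\frac{1}{X^{c}\,k^{1-\alpha\beta}},\qquad r_i=\min\{1,(q_i/\eta)^{1/\beta}\}.\tag{3}$$

> **Algorithm 1.** Start from $S=S_0$ and repeat the following $R$ times.
>
> 1. Form $T\supseteq S$ by adding each $i\notin S$ independently with probability $r_i$.
> 2. Replace $S$ by a sample from $\mu_T(S')\propto\mu(S')\,\mathbf 1\{S'\subseteq T\}/r^{S'}$.
>
> Output $S$.

Let $K$ be the transition kernel of one round. If $S\sim\mu$, then $\mu_T$ is the conditional law of $S$ given $T$. Hence $K$ is reversible with respect to $\mu$.

**Remark 1.** The kernel is a version of the field dynamics of [8], and the deletion process below is a negative-fields localization in the sense of [9]. Two ideas come from [7]: controlling marginals by martingales under deletion, and gaining a logarithmic factor from small marginals, as in (1). Driving two processes by common noise is familiar in continuous stochastic localization [1, 13].

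### 3.3 Theoretical Bounds for Algorithm 1

We begin with the reason that $m$ appears: rare elements can be tied together only in groups of at most $m$.

**Lemma 2.** *Let $\rho$ be $\alpha$-FLC, $N=|S\cap U|$ and $\delta=\mathbb E_\rho N$.*

*(a) If $\delta\le\gamma/2$, then $\delta\le(2m/\gamma)\,\mathbb E_\rho[N\mathbf 1\{N\le m\}]$.*

*(b) If $\delta\le2^{-1/\alpha}$, then $\mathbb E_\rho(N-m)_+\le e\,\delta^{1+\alpha\gamma}$.*

*Proof.* Since $N$ is an integer, $N^2\ge(m+1)N-mN\mathbf 1\{N\le m\}$. Lemma 1(c) gives $\mathbb EN^2\le\delta/\alpha+\delta^2$. Thus $m\,\mathbb E[N\mathbf 1\{N\le m\}]\ge(\gamma-\delta)\delta$, which proves (a).

For (b), assume $\delta>0$ and put $u=\delta^{-\alpha}\ge2$. Lemma 1(a) gives $\mathbb Eu^N\le e$, and $(N-m)_+\le u^{N-m-1}$. ∎

The next lemma bounds the entropy cost of a tilt. It is proved in Appendix A.

**Lemma 3.** *Let $\rho$ be $\alpha$-FLC on sets of size at most $k$, with marginals $P_i$. For $x\in[-1/X,X]^n$,*
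$$D(e^x\star\rho\,\|\,\rho)\le CX^4k^{1-\alpha\beta}\sum_iP_i\,\psi(\beta x_i).$$

Now fix any $\nu\ll\mu$. We generate the pool gradually over the time interval $[0,X]$. Put
$$\tau_i=X+\beta^{-1}\log(q_i/\eta).$$
Then $\tau_i\ge X-2\log n>0$ and $r_i=e^{-(X-\tau_i)_+}$. Draw $S_*\sim\nu$ and independent unit exponential variables $E_i$, and let
$$T_\tau=S_*\cup\{i:\tau_i+E_i>\tau\}.$$
Thus $T_0=[n]$, and $T_X$ is distributed as the pool of one round started from $\nu$.

By Bayes' rule, the law of $S_*$ given $(T_s)_{s\le\tau}$ is
$$\nu_\tau(S)\propto\nu(S)\,\mathbf 1\{S\subseteq T_\tau\}\prod_{i\in S}e^{(\tau-\tau_i)_+}.$$
Let $Q_i$ be its marginals. Call the elements of $A_\tau=\{i\in T_\tau:\tau_i\le\tau\}$ *active*. In the filtration of $(T_\tau)$, an active element $i$ is deleted at rate $1-Q_i$.

The auxiliary distribution is
$$\rho_\tau(S)\propto\mu(S)\,\mathbf 1\{S\subseteq T_\tau\}\prod_{i\in S}e^{(\tau-\tau_i)_+-x_i(\tau)}.$$
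It is $\alpha$-FLC. Writing $P_i$ for its marginals, we define the continuous process $x$ by
$$x_i(0)=0,\qquad \dot x_i=v_i:=\frac{Q_i-P_i}{1-P_i}\quad(i\in A_\tau),\qquad \dot x_i=v_i:=0\quad(i\notin A_\tau).\tag{4}$$

We stop the construction if a marginal becomes too large. Set $W=48X^3/\alpha^2$ and
$$b_j(\tau)=2q_j\exp\Big(\frac{2\tau}X+(\beta-1)(\tau-\tau_j+\log W)_++(\tau-\tau_j)_+\Big).$$
Let $\sigma$ be the first time in $[0,X]$ at which $P_j\ge b_j$ for some $j$, and let $\sigma=\infty$ if there is none. For active $j$, the barrier $b_j(\tau)$ equals
$$H(\tau):=2W^{\beta-1}\eta\,e^{2\tau/X}e^{\beta(\tau-X)}\le H_*e^{\beta(\tau-X)},\qquad H_*:=2e^2W^{\beta-1}\eta .$$

We take $c$ in (3) large enough that
$$4eW^2(2W^2H_*)^{\alpha\gamma}\le1/X.\tag{5}$$
This implies $2W^2H_*\le e^{-2/\alpha}$. In particular,
$$H_*\le\frac1{2W^2},\qquad\log\frac1{H_*}\ge1+\beta.\tag{6}$$
Before $\sigma$, every active marginal is below $H_*$. Hence (4) is well posed between deletions, and each deletion conditions $\rho_\tau$ on an event of positive probability. Also $v_i\in[-2H_*,1]$, so $x_i\in[-1/X,X]$.

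The process is deterministic between at most $n$ jumps. For a function $F$ of time and state, let $\mathcal LF$ be its derivative between jumps plus the sum of its jumps weighted by their rates. All functions used below are bounded and piecewise smooth along the flow, so Dynkin's formula [10] gives
$$\mathbb EF_{X\wedge\sigma}=F_0+\mathbb E\int_0^{X\wedge\sigma}\mathcal LF\,d\tau .\tag{7}$$

**Lemma 4.** *For every $S$, $\mathcal L\rho_\tau(S)=0$. Consequently, $\mathbb E\rho_{X\wedge\sigma}=\mu$.*

*Proof.* Write $\mathbf 1_i=\mathbf 1\{i\in S\}$. Between jumps,
$$\dot\nu_\tau(S)=\nu_\tau(S)\sum_{i\in A_\tau}(\mathbf 1_i-Q_i),\qquad
\dot\rho_\tau(S)=\rho_\tau(S)\sum_{i\in A_\tau}(1-v_i)(\mathbf 1_i-P_i).\tag{8}$$
Deleting $i$ changes $\rho_\tau(S)$ by $-\rho_\tau(S)(\mathbf 1_i-P_i)/(1-P_i)$. This happens at rate $1-Q_i=(1-v_i)(1-P_i)$, so the two contributions cancel. ∎

The next two lemmas are proved in Appendices B and C.

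**Lemma 5.** *For every $\nu\ll\mu$, $\ \mathbb P(\sigma\le X)\le e^{-X}$.*

**Lemma 6.** *For every $\nu\ll\mu$,*
$$\mathbb E\Big[\mathbf 1\{\sigma>X\}\sum_iP_i(X)\,\psi(\beta x_i(X))\Big]\le CX^4H_*\,D(\nu\|\mu).$$

Combining Lemmas 3–6, we obtain the main theorem.

**Theorem 1.** *For every $\beta\in[m,1/\alpha]$ and every $S_0$ with $\mu(S_0)>0$, Algorithm 1 is within total variation distance $\varepsilon$ of $\mu$ after*
$$R=2+\Big\lceil\frac{\log(4k/\varepsilon^2)}{\log X}\Big\rceil$$
*rounds. The expected size of each pool is*
$$k+\widetilde O\Big(k^{1/\beta-\alpha}\sum_iq_i^{1/\beta}\Big).\tag{9}$$
*If $\sum_iq_i=O(k)$, then a choice of $\beta\in\{m,1/\alpha\}$ makes this $\widetilde O(t_*)$, where*
$$t_*=\begin{cases}n^{1-1/m}\,k^{2/m-\alpha},&k\le\sqrt n,\\ n^{1-\alpha}\,k^{\alpha},&k\ge\sqrt n.\end{cases}$$

*Proof.* Given $\nu\ll\mu$, define the probability distribution
$$\tilde\nu=\mathbb E\big[\mathbf 1\{\sigma>X\}\,\mu_{T_X}+\mathbf 1\{\sigma\le X\}\,\rho_\sigma\big].$$
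Since $\nu K=\mathbb E\mu_{T_X}$, Lemma 5 gives
$$\|\nu K-\tilde\nu\|_{\rm TV}\le e^{-X}.\tag{10}$$

On $\{\sigma>X\}$ we have $\mu_{T_X}=e^{x(X)}\star\rho_X$. By Lemma 4 and the joint convexity of relative entropy,
$$D(\tilde\nu\|\mu)\le\mathbb E\big[\mathbf 1\{\sigma>X\}\,D(e^{x(X)}\star\rho_X\|\rho_X)\big].$$
We bound the right side in two ways. First, $x(S)$ ranges over an interval of length at most $2kX$, so the right side is at most $2kX$. Second, Lemmas 3 and 6 bound it by
$$CX^8k^{1-\alpha\beta}H_*\,D(\nu\|\mu)\le CX^{8-c}W^{\beta-1}D(\nu\|\mu).$$
For large enough $c$, it follows that
$$D(\tilde\nu\|\mu)\le\min\{2kX,\ D(\nu\|\mu)/X\}.\tag{11}$$

Apply the map $\nu\mapsto\tilde\nu$ a total of $R$ times, starting from the point mass at $S_0$, and call the result $\nu^{(R)}$. By (11), $D(\nu^{(R)}\|\mu)\le2kX^{2-R}\le\varepsilon^2/2$. Pinsker's inequality gives $\|\nu^{(R)}-\mu\|_{\rm TV}\le\varepsilon/2$.

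Since $K$ does not increase total variation distance, (10) shows that the law of the output is within $Re^{-X}$ of $\nu^{(R)}$. As $R\le3+X\le e^{X/2}$, this is at most $\varepsilon/2$.

The expected pool size is at most $k+\sum_ir_i$, which gives (9). Finally, $\sum_iq_i^{1/\beta}\le n^{1-1/\beta}(\sum_iq_i)^{1/\beta}$ and $k\le t_*$. Take $\beta=m$ if $k\le\sqrt n$, and $\beta=1/\alpha$ otherwise. ∎

### 3.4 Lower Bounds

The threshold can also be written as
$$t_*=n^{1-1/m}k^{1/m}\cdot\min\{k,n/k\}^{1/m-\alpha}.\tag{12}$$
The first factor is the cost of finding groups of $m$ tied elements. The second arises when many groups weakly attract one another, which makes them slow to leave the current set.

If all $q_i$ are equal, any rule that computes $r_i$ from $q_i$ uses one common inclusion probability. The following theorem, proved in Appendix D, shows that both factors are then necessary.

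**Theorem 2.** *Let $m$ divide $k$, and let $n/k\ge89$ be an integer. There are an $\alpha$-FLC distribution on $k$-subsets of $[n]$ with marginals at most $12k/n$, and a start $S_0$, with the following property. For every $t\in(0,n]$, the chain with $r_i=t/n$ for all $i$ needs at least $(t_*/t)^m/(88m)$ rounds to reach total variation distance $1/4$. The same bound holds if the pool is a uniform superset of fixed size $t$.*

The first factor in (12) is necessary for every scheme. This is an adaptive version of the birthday-paradox obstruction in [5], and it is proved in Appendix E.

**Theorem 3.** *Let $m$ divide $k$ and $n$, with $n\ge8k$. Consider an algorithm that receives the exact marginals and a set $S_0$ in the support. It adaptively chooses $R$ pools of size at most $t$, and learns $\mu(S)$ for all subsets $S$ of each pool. If its output is within total variation distance $1/4$ of $\mu$ for every $\alpha$-FLC distribution $\mu$ on $k$-subsets, then*
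$$Rt+k\ge\tfrac15\,n^{1-1/m}k^{1/m}.$$

**Remark 2.** When $1/\alpha$ is not an integer, we prove the second factor in (12) necessary only for intermediate sampling. A different algorithm might avoid it. We have also not optimized the logarithmic exponent $c(\alpha)$.

## 4 Examples

**Nonsymmetric DPPs and matchings.** Consider $\mu(S)\propto\det L_{S,S}$ on $k$-subsets, where $L+L^\top\succeq0$, or the vertex set of a uniformly random matching of a given size. These distributions are $1/4$-FLC by [2], and [3] improves the parameter to $1/2$. Theorem 1 reduces the pool size from $\sqrt n\,\mathrm{poly}(k)$ to $\widetilde O(\sqrt{nk})$.

**The range $\alpha>1/2$.** Here $m=1$, so pools of size $\widetilde O(k^{2-\alpha})$ suffice and the polynomial dependence on $n$ disappears. By Theorem 2, the exponent $2-\alpha$ is sharp for $k\le\sqrt n$.

**Decaying marginals.** If $q_i\le(k/i)^{1/\alpha}$ for $i>k$ and $q_i\le1$ otherwise, then (9) with $\beta=1/\alpha$ gives pools of size $\widetilde O(k)$ for every fixed $\alpha$.

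## Appendix A. Proof of Lemma 3

Write $g=g_\rho$.

**Step 1.** Let $y\in[0,2X]^n$ vanish outside $U$, and let $B=\sum_{i\in U}P_ie^{\beta y_i}$. We show that
$$\log g(e^y)\le CXk^{1-\alpha\beta}B.\tag{13}$$
We may assume $B>0$. Put
$$\kappa=\frac{\gamma^2}{8m},\qquad s=\min\{1,(\kappa/B)^{1/\beta}\},\qquad U_0=\{i\in U:se^{y_i}\ge1\},\qquad y^0_i=(y_i+\log s)_+ .$$
The vector $y^0$ vanishes outside $U_0$. Since $m\le\beta$,
$$\sum_{i\in U_0}P_ie^{my_i^0}\le s^\beta B\le\kappa .$$

For $u\in[0,1]$, let $\rho^u=e^{uy^0}\star\rho$ and $\delta(u)=\mathbb E_{\rho^u}N$, where $N=|S\cap U_0|$. When $N\le m$, the AM–GM inequality gives $Ne^{y^0(S)}\le\sum_{i\in S\cap U_0}e^{my_i^0}$. Also $g(e^{uy^0})\ge1$. So, whenever $\delta(u)\le\gamma/2$, Lemma 2(a) yields
$$\delta(u)\le\frac{2m}\gamma\,\mathbb E_\rho\big[Ne^{y^0(S)}\mathbf 1\{N\le m\}\big]\le\frac{2m}\gamma s^\beta B\le\frac\gamma4 .$$
As $\delta$ is continuous and $\delta(0)\le\kappa\le\gamma/2$, this bound holds on all of $[0,1]$. Therefore
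$$\log g(e^{y^0})+D(\rho^1\|\rho)=\mathbb E_{\rho^1}y^0(S)\le2X\delta(1)\le CXs^\beta B,\tag{14}$$
and both terms on the left are nonnegative. If $s=1$, then $y^0=y$ and (13) follows.

Suppose $s<1$, so that $s^\beta B=\kappa$. Let $f_i=\min\{1,se^{y_i}\}^{1/\alpha}$ on $U$, and $f_i=0$ elsewhere. Since $\beta\le1/\alpha$, we have $\sum_iP_if_i\le\kappa$. By (2), Lemma 1(a) and (14),
$$\alpha\,\mathbb E_{\rho^1}f(S)\le D(\rho^1\|\rho)+\alpha\sum_iP_i(e^{f_i}-1)\le CX.$$
For $i\in U$ we have $e^{(y_i-y_i^0)/\alpha}=s^{-1/\alpha}f_i$. Applying Lemma 1(a) to $\rho^1$ gives
$$\log g(e^y)\le\log g(e^{y^0})+\alpha s^{-1/\alpha}\,\mathbb E_{\rho^1}f(S)\le CXs^{-1/\alpha}\le CXB^{1/(\alpha\beta)}.$$
We also have $\log g(e^y)\le2Xk$. Since $\min\{k,B^{1/(\alpha\beta)}\}\le k^{1-\alpha\beta}B$, this proves (13).

**Step 2.** The function $\Lambda(u)=\log g(e^u)-\sum_iP_iu_i$ is convex and nonnegative. With $\theta=1/X$,
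$$D(e^x\star\rho\|\rho)=x\cdot\nabla\Lambda(x)-\Lambda(x)\le X\Lambda((1+\theta)x).\tag{15}$$
Let $U=\{i:x_i>\theta\}$. Write $x=x'+x''$, where $x''$ agrees with $x$ on $U$ and vanishes elsewhere. Put $a=(1+\theta)(1+2\theta)/\theta\le3X$ and $y=(1+2\theta)x''$. Then
$$(1+\theta)x=\frac{\theta}{1+2\theta}\,ax'+\frac{1+\theta}{1+2\theta}\,y,$$
so $\Lambda((1+\theta)x)\le\Lambda(ax')+\Lambda(y)$.

We have $|ax_i'|\le3$, and $\psi(u)$ is comparable to $u^2$ on bounded intervals. By Lemma 1(a),
$$\Lambda(ax')\le\alpha\sum_iP_i\psi(ax_i'/\alpha)\le CX^2\sum_{i\notin U}P_i\psi(\beta x_i).$$
For $i\in U$, we have $y_i\le x_i+2$ and $e^{\beta x_i}\le CX^2\psi(\beta x_i)$. By (13),
$$\Lambda(y)\le\log g(e^y)\le CX^3k^{1-\alpha\beta}\sum_{i\in U}P_i\psi(\beta x_i).$$
Substituting these bounds in (15) completes the proof. ∎

## Appendix B. Proof of Lemma 5

Let $\lambda=6X$ and $\Phi=\sum_j(P_j/b_j)^\lambda$. Fix a time before $\sigma$. A marginal that is zero stays zero, so consider $j$ with $P_j>0$.

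Write $P_{i|j}=\rho_\tau(i\in S\mid j\in S)$. Deleting an active element $i$ multiplies $P_j$ by $1-\xi_i$, where
$$\xi_i=\frac{P_{i|j}-P_i}{1-P_i}\in[-2H_*,\,P_{i|j}].$$
By Lemma 4, $\mathcal LP_j=0$. Hence
$$\mathcal L\Big(\frac{P_j}{b_j}\Big)^\lambda=\Big(\frac{P_j}{b_j}\Big)^\lambda\Big[\sum_{i\in A_\tau}(1-Q_i)\varphi(\xi_i)-\lambda\frac{\dot b_j}{b_j}\Big],\qquad\varphi(\xi)=(1-\xi)^\lambda-1+\lambda\xi.\tag{16}$$
We have $0\le\varphi(\xi)\le\lambda^2\xi^2$ on $[-1/\lambda,1]$, an interval that contains every $\xi_i$ by (6). We also have $\varphi(\xi)\le\lambda\xi$ on $[0,1]$.

If $P_j\le b_j/2$, then (16) is at most $2^{-\lambda}n\lambda^2$. We claim that it is nonpositive if $P_j>b_j/2$.

In that case $P_j\ge q_j\ge n^{-1/\alpha}$. Lemma 1(b), applied to $\rho_\tau$ conditioned on $j\in S$, gives
$$\sum_id(P_{i|j},P_i)\le\frac1\alpha\log\frac1{P_j}\le\frac X{\alpha^2}.\tag{17}$$
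Let $U=\{i\in A_\tau:P_{i|j}>2/W\}$, and recall that active marginals are below $H=H(\tau)\le1/W$. For $i\in A_\tau\setminus U$, (1) gives $\xi_i^2\le(8/W)\,d(P_{i|j},P_i)$. These indices contribute at most $8\lambda^2X/(\alpha^2W)=\lambda/X$ to the sum in (16). Therefore
$$\sum_{i\in A_\tau}(1-Q_i)\varphi(\xi_i)\le\lambda\Big(\frac1X+\sum_{i\in U}P_{i|j}\Big).\tag{18}$$
For $i\in U$, (1) gives $d(P_{i|j},P_i)\ge P_{i|j}/8\ge1/(4W)$. By (17), $|U|\le W^2$.

*Case 1: $\tau<\tau_j-\log W$.* Here $b_j\ge WH$, so $P_{i|j}\le P_i/P_j<2/W$ for every active $i$. Thus $U$ is empty. Since $\dot b_j/b_j=2/X$, the claim follows from (18).

*Case 2: $\tau\ge\tau_j-\log W$.* Here $H\le b_j\le WH$. The count $N=|S\cap(U\cup\{j\})|$ has mean at most $2W^2H\le2^{-1/\alpha}$. By Lemma 2(b) and (5),
$$\mathbb E_{\rho_\tau}[N\mid j\in S]\le m+\frac{e\,(2W^2H)^{1+\alpha\gamma}}{H/2}\le\beta+\frac1X .$$
If $\tau<\tau_j$, then $j\notin U$. So $\sum_{i\in U}P_{i|j}\le\beta-1+1/X$, while $\dot b_j/b_j=\beta-1+2/X$. If $\tau\ge\tau_j$, the sum is at most $\beta+1/X$, while $\dot b_j/b_j=\beta+2/X$. In both situations (18) proves the claim.

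We conclude that $\mathcal L\Phi\le n^2\lambda^22^{-\lambda}$ before $\sigma$. Also $\Phi_0\le n2^{-\lambda}$, and $\Phi_\sigma\ge1$ on $\{\sigma\le X\}$. By (7),
$$\mathbb P(\sigma\le X)\le n^2(1+36X^3)\,2^{-6X}\le e^{X}e^{2X}e^{-4X}=e^{-X}.\qquad∎$$

## Appendix C. Proof of Lemma 6

Let $V=\sum_iv_i^2$ and $D_\tau=D(\nu_\tau\|\rho_\tau)$. The latter is finite because $\nu\ll\mu$. We first bound the expected integral of $V$.

Put $f=\log(\nu_\tau/\rho_\tau)$ on the support of $\nu_\tau$. By (8), the derivative of $D_\tau$ between jumps is
$$\sum_{i\in A_\tau}\big[\mathrm{Cov}_{\nu_\tau}(\mathbf 1_i,f)-(1-v_i)(Q_i-P_i)\big].$$
Deleting $i$ replaces $D_\tau$ by $\mathbb E_{\nu_\tau}[f\mid i\notin S]-\log(1-v_i)$. This change, multiplied by its rate $1-Q_i$, is
$$-\mathrm{Cov}_{\nu_\tau}(\mathbf 1_i,f)-(1-Q_i)\log(1-v_i).$$
The covariances cancel. Using $-\log(1-v)\le v/(1-v)$, we obtain
$$\mathcal LD_\tau=\sum_{i\in A_\tau}(1-P_i)(1-v_i)\big(-v_i-\log(1-v_i)\big)\le V,\tag{19}$$
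where terms with $v_i=1$ are zero.

Let $u=1+X-\tau\ge1$. By (6), every active $i$ satisfies $\log(1/P_i)-1\ge\beta u$. (If $P_i=0$, then $v_i=0$.) The second inequality in (1) and Lemma 1(b) give
$$V\le\frac{D_\tau}{\alpha\beta u}\le\frac{2D_\tau}u .$$
Together with (19), this yields $\mathcal L(u^3D_\tau)\le u^3V-3u^2D_\tau\le-V/2$. By (7),
$$\mathbb E\int_0^{X\wedge\sigma}V\,d\tau\le2(1+X)^3D(\nu\|\mu).\tag{20}$$

Next, let $G=e^{\beta(X-\tau)}\sum_iP_i\psi(y_i)$, where $y_i=\beta x_i$. Then $G\ge0$ and $G_0=0$. Since $\mathcal LP_i=0$ and $x$ has no jumps,
$$\mathcal LG=\beta e^{\beta(X-\tau)}\sum_iP_i\big[y_i-(1-v_i)(e^{y_i}-1)\big].$$
If $|v_i|\le1/2$, the maximum of the bracket over $y_i$ is $-\log(1-v_i)-v_i\le v_i^2$. If $v_i>1/2$, the bracket is at most $v_iy_i\le\beta X\le4\beta Xv_i^2$.

Only active indices have $v_i\ne0$, and they satisfy $e^{\beta(X-\tau)}P_i\le H_*$. Hence $\mathcal LG\le4\beta^2XH_*V$. By (7) and (20),
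$$\mathbb E[\mathbf 1\{\sigma>X\}G_X]\le\mathbb EG_{X\wedge\sigma}\le CX^4H_*D(\nu\|\mu).\qquad∎$$

## Appendix D. Proof of Theorem 2

Put $N=n/k-1\ge88$, $\ h=\min\{k/m,N\}$ and $\theta=1-\alpha m\in[0,1/2)$. Divide $[n]$ into $k/m$ slots, each consisting of $N+1$ blocks of size $m$. In each of the first $h$ slots, declare one block *special*. All other blocks are *ordinary*.

A feasible set $S$ consists of one block from every slot. Let $J(S)$ be its number of special blocks, and define
$$\mu(S)\propto\Gamma(1+\theta J(S)).$$

**Fractional log-concavity.** By the integral formula for $\Gamma$,
$$g_\mu(z)\propto\int_0^\infty e^{-u}\prod_{\text{slots}}\Big(\sum_{B\text{ ordinary}}z^B+u^\theta\sum_{B\text{ special}}z^B\Big)\,du,$$
where the sums run over the blocks of the slot. Substitute $z_i=y_i^\alpha$. Each summand becomes a monomial in $(y,u)$ with nonnegative exponents of total at most $1$, and is therefore concave. So the integrand is jointly log-concave. Prékopa's theorem [16] states that integrating out a variable preserves log-concavity. Hence $\mu$ is $\alpha$-FLC.

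**Marginals.** By symmetry, an ordinary block has probability at most $1/N$. The integral exhibits $\mu$ as a mixture in which $u$ has density proportional to $e^{-u}(1+u^\theta/N)^h$, with normalizing constant at least $1$. Given $u$, a special block has probability at most $u^\theta/N$. Since $h\le N$ and $u^\theta\le1+u/2$, its overall probability is at most
$$\frac1N\int_0^\infty(1+u/2)\,e^{1-u/2}\,du=\frac{4e}N\le\frac{11}N\le\frac{12k}n.$$
In particular, $\mu(J\ge h/2)\le22/N\le1/4$.

**One round.** Suppose $J(S)\ge h/2$. Let $M$ count the ordinary blocks that are contained in the pool $T$ and lie in slots where $S$ is special. Under either rule for the pool, $\mathbb EM\le hN(t/n)^m$, and the next set $S'$ is drawn from $\mu$ conditioned on $S'\subseteq T$. Let $Y$ be the number of special blocks of $S$ that are missing from $S'$.

Suppose $Y=y$. Restoring these $y$ blocks gives a feasible set $S''\subseteq T$ with $j:=J(S'')\ge h/2$. Log-convexity of $\Gamma$ and the bound $\Gamma(1+s)\ge(s/e)^s$ imply
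$$\frac{\mu(S')}{\mu(S'')}=\frac{\Gamma(1+\theta(j-y))}{\Gamma(1+\theta j)}\le\Gamma(1+\theta j)^{-y/j}\le(4h^{-\theta})^y .$$
The set $S'$ is determined by $S''$ and a choice of $y$ of the $M$ blocks. Hence $\mathbb P(Y=y\mid T)\le(4h^{-\theta}M)^y/y!$. By Jensen's inequality,
$$\mathbb E[Y\mid T]\le\log\mathbb E[e^Y\mid T]\le4e\,h^{-\theta}M .$$
Thus $\mathbb EY\le11h\zeta$, where $\zeta=Nh^{-\theta}(t/n)^m$.

**Conclusion.** Start from a set with $J(S_0)=h$. To reach $J<h/2$, the chain must lose more than $h/2$ special blocks in rounds that begin with $J\ge h/2$. By Markov's inequality, this happens within $R$ rounds with probability at most $22R\zeta$.

The distance to $\mu$ after $R$ rounds is therefore at least $3/4-22R\zeta$. Reaching distance $1/4$ requires $R\ge1/(44\zeta)$. Finally, $N\le n/k$ and $h\ge\min\{k,n/k\}/(2m)$, so (12) gives $1/\zeta\ge(t_*/t)^m/(2m)$. ∎

## Appendix E. Proof of Theorem 3

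Fix a partition of $S_0=[k]$ into blocks of size $m$. Partition $[n]\setminus S_0$ into blocks of size $m$ through a uniformly random bijection $\pi$ onto a fixed partitioned set. Let $\mu$ be uniform on the unions of $k/m$ blocks. All its marginals equal $k/n$.

Up to scaling, $g_\mu(y^\alpha)$ is an elementary symmetric polynomial evaluated at the concave functions $\prod_{i\in B}y_i^\alpha$. Elementary symmetric polynomials are increasing and log-concave on the positive orthant, so $\mu$ is $\alpha$-FLC.

We may assume that the output has size $k$, and treat it as one more pool. Reveal $\pi(i)$ when an element $i\notin S_0$ first appears in a pool. The revealed values determine all answers, and each new value is uniform among the unused ones. After padding to $s=\min\{Rt+k,\,n-k\}$ elements, the revealed values form a uniform $s$-subset. So the expected number of fully revealed blocks outside $S_0$ is at most
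$$\frac{n-k}m\Big(\frac s{n-k}\Big)^m.$$

A sample from $\mu$ has on average at most $k/(8m)$ blocks inside $S_0$. It therefore has at least $k/(2m)$ blocks outside $S_0$ with probability at least $3/4$. The output must have this property with probability at least $1/2$, so the last display is at least $k/(4m)$. This gives
$$s\ge(n-k)^{1-1/m}(k/4)^{1/m}\ge\tfrac15\,n^{1-1/m}k^{1/m}.\qquad∎$$
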